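\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTE}{\operatorname{MTE}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\Ssub}{S^*_{\mathrm{sub}}}
\newcommand{\Sdir}{S^*_{\mathrm{dir}}}
\newcommand{\Scon}{S^*_{\mathrm{con}}}
\newcommand{\Sfb}{S^*_{\mathrm{fb}}}

\begin{document}

\title{Subsidies, Mandates, and the First Best:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
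\maketitle

\begin{abstract}
A subsidy lets individuals act on private information that a mandate ignores. In the marginal treatment effect (MTE) framework, \citet{chen2022} state that the best subsidy rule does at least as well as any mandate, and that it attains first-best welfare under positive selection. We give a short proof based on one observation: every policy is a lottery over sets of unobserved types. A single use of Fubini's theorem replaces three separate welfare calculations, and the comparison with mandates no longer involves the MTE. As printed, the two statements are false when a non-manipulable instrument is present. We prove them for exactly those designs in which they hold for all admissible outcome distributions. No extra condition is needed if that instrument is absent or conditioned on. We also recover the welfare formula and the optimality conditions, without inverse functions or second derivatives.
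\end{abstract}

\section{Introduction}

A government that wants more people to attend college or enter job training can require participation or pay for it. Payment leaves the decision to individuals, who may know something about their own returns. \citet{chen2022} formalize this advantage. Let $\Scon$, $\Sdir$, $\Ssub$, and $\Sfb$ be the optimal welfare under constant mandates, general mandates, subsidy rules, and infeasible policies that observe the private resistance to treatment. Their main result (their Propositions 5--7) is
\begin{equation}\label{eq:main}
\Scon=\Sdir\le\Ssub,\qquad\text{and}\qquad \Ssub=\Sfb\ \text{ under positive selection},
\end{equation}
together with a criterion for the inequality to be strict.

This paper proves the result by ranking sets of types instead of policies. Once the instruments are realized, a policy treats some set of resistance levels in $[0,1]$. A mandate treats $\emptyset$ or $[0,1]$, a subsidy treats an interval $[0,p]$, and an infeasible policy treats any set. Because the instruments are independent of the unobservables, they only run a lottery over these sets, and a lottery is worth no more than its best prize. Mandates are therefore no better than the best interval. Under positive selection, no set is better than the best interval.

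It remains to check that some subsidy rule delivers the interval in question, and here \eqref{eq:main} needs a correction. The model contains an instrument $W$ that the policy-maker cannot manipulate. A take-up rate observed at one value of $W$ may be out of reach at another. In an example taken from \citet{chen2022}, all their assumptions hold, yet $\Ssub=7/6$ and $\Sdir=\Sfb=3/2$. So the statement cannot be proved exactly as printed.

We keep the original definitions and prove \eqref{eq:main} under a condition that we call \emph{reachability}. The condition is automatic if $W$ is absent or conditioned on. It also cannot be weakened: wherever it fails, some admissible distribution of outcomes violates \eqref{eq:main}.

The original proofs are elementary, so the simplification lies in the steps that are removed. They calculate welfare in terms of the MTE three times, once for each class of policies, and then compare the formulas. We use one application of Fubini's theorem for all classes, and need the MTE only to see that the best set is an interval. The original optimality conditions are obtained by inverting the propensity score and differentiating twice. Ours follow from the sign of one first derivative.

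Section~\ref{sec:model} sets up the model and the lottery identity. Section~\ref{sec:optimal} applies the identity to optimal subsidy rules. Section~\ref{sec:welfare} contains the main result and does not depend on Section~\ref{sec:optimal}. Section~\ref{sec:conclusion} concludes, and the proofs are in Appendix~\ref{sec:proofs}.

\subsection{Connection to the literature}

The closest work is \citet{chen2022}, which contains the only earlier argument for \eqref{eq:main} that we know of. The model and the statements are theirs. So are the ideas that mandates are extreme subsidies and that a decreasing MTE makes the first-best policy a cutoff. The latter rests on the classical fact, familiar from the Neyman--Pearson lemma, that an integral is maximized over the set where its integrand is positive. What we add is the common derivation, the reachability condition and its necessity, and a proof of the strictness criterion, which they state without argument.

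Expressing policy effects through the MTE goes back to \citet{heckman2001,heckman2005}. \citet[Theorem 1]{sasaki2020} give such a representation for mandates, and \citet[Theorem 1]{liu2022} gives one for rules that manipulate an instrument. Our Lemma~\ref{lem:lottery} is the standard independence step behind formulas of this kind, stated before the MTE is brought in. \citet[Section 2.4]{liu2022} also notes that encouragements reproduce mandates when they drive the propensity score to zero and one, and that this is a demanding requirement. That remark is the nearest precedent for reachability.

\citet{ito2023} use the MTE to design take-up incentives for electricity plans. \citet[Remark 2.1]{ida2021} characterize when a given opt-in program beats compulsory assignment. Our proofs use no result from the papers cited here.

\section{The Model}\label{sec:model}

\subsection{Data-generating process}

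An individual has potential outcomes $(Y_0,Y_1)$, covariates $X$, and an unobserved resistance to treatment $U$, which we call her \emph{type}. There are two instruments: a subsidy $Z\in\mathbb{R}$, which the policy-maker can reset, and a vector $W$, which is beyond the policy-maker's control. Treatment is chosen according to $D=\one\{U\le g(X,W,Z)\}$, where the propensity score $g$ takes values in $[0,1]$. All functions and sets are Borel measurable.

\begin{assumption}[Random Assignment]\label{as:indep}
$(W,Z)$ is independent of $(Y_0,Y_1,U)$ given $X$.
\end{assumption}

\begin{assumption}[Integrability]\label{as:moment}
$\E|Y_0|+\E|Y_1|<\infty$.
\end{assumption}

\begin{assumption}[Normalization]\label{as:unif}
Given $X$, the type $U$ is uniform on $[0,1]$.
\end{assumption}

These correspond to Assumptions 1, 3, and 4 of \citet{chen2022}, after their normalization of $U$. Their rank condition is not needed. Define
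\[
\MTE(x,u)=\E[Y_1-Y_0\mid X=x,\,U=u].
\]
The next assumption is imposed only where stated.

\begin{assumption}[Positive Selection]\label{as:positive}
$\MTE(x,u)$ is weakly decreasing in $u$.
\end{assumption}

As in the original welfare comparison, we condition on $X=x$ and suppress $x$. The exception is Section~\ref{sec:optimal}.

\subsection{Policies and counterfactual outcomes}

A \emph{policy} is a function $\delta(w,z,u)\in\{0,1\}$. Its outcome and its treated sets of types are
\[
Y^\delta=Y_0+(Y_1-Y_0)\,\delta(W,Z,U),\qquad A_\delta(w,z)=\{u\in[0,1]:\delta(w,z,u)=1\}.
\]
We consider three classes.
\begin{itemize}
\item A \emph{subsidy rule} $\pi$ offers the subsidy $\pi(w)$, chosen from an action space $\mathcal{Z}$, and induces $D^\pi=\one\{U\le g(W,\pi(W))\}$. Its treated sets are the intervals $[0,g(w,\pi(w))]$.\footnote{In defining $\Ssub$, \citet{chen2022} write the domain of $\pi$ as $\Supp(W,Z)$. Section~\ref{sec:welfare} and its proofs remain valid with $\pi(W,Z)$ in place of $\pi(W)$.}
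\item A \emph{direct policy}, or mandate, does not depend on $u$. Each of its treated sets is $\emptyset$ or $[0,1]$. It is \emph{constant} if it does not depend on $(w,z)$ either.
\item An \emph{infeasible policy} is unrestricted. This class contains the other two.
\end{itemize}

Fix a set $K\subset[0,1]$ of types whose outcomes are counted. The welfare of a policy, and the value of treating a fixed set $A$, are
\[
S(\delta)=\E\big[Y^\delta\,\one_K(U)\big],\qquad
v(A)=\E\big[\big(Y_0+(Y_1-Y_0)\one_A(U)\big)\one_K(U)\big].
\]

\begin{lemma}[Policies Are Lotteries over Sets]\label{lem:lottery}
Under Assumptions \ref{as:indep}--\ref{as:unif}, every policy satisfies
\[
S(\delta)=\E\big[v(A_\delta(W,Z))\big].
\]
\end{lemma}

The MTE enters only through its definition as a conditional expectation, which gives
\begin{equation}\label{eq:density}
v(A)=v(\emptyset)+\int_{A\cap K}\MTE(u)\,du.
\end{equation}

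\section{Optimal Subsidy Rules}\label{sec:optimal}

This section recovers Propositions 1--3 of \citet{chen2022}. Everyone is counted, so $K=[0,1]$, and rules may depend on $(x,w)$. The subsidy is paid on take-up, at cost $C^\pi=\pi(X,W)D^\pi$. A rule is optimal if it maximizes $\E[Y^\pi]-\E[C^\pi]$ among all rules.

\begin{proposition}[Welfare Formula]\label{prop:formula}
Under Assumptions \ref{as:indep}--\ref{as:unif},
\[
\E[Y^\pi]=\E[Y_0]+\E\left[\int_0^{g(X,W,\pi(X,W))}\MTE(X,u)\,du\right].
\]
Whenever $\E[C^\pi]$ exists, it equals $\E[\pi(X,W)\,g(X,W,\pi(X,W))]$.
\end{proposition}

When $g$ has a derivative $g_z$ in the subsidy, define the net marginal benefit
\[
\Lambda(x,w,z)=\MTE(x,g(x,w,z))-z-\frac{g(x,w,z)}{g_z(x,w,z)},
\]
with $\Lambda=-\infty$ where $g_z=0$.

\begin{proposition}[Optimality Conditions]\label{prop:optimal}
Let Assumptions \ref{as:indep}--\ref{as:unif} hold and let $\mathcal{Z}=[z_l,z_u]$ with $z_l<z_u$. Suppose that $\MTE$ is continuous in $u$, and that $g$ is strictly increasing and differentiable in $z$.
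\begin{enumerate}[label=(\roman*)]
\item If $\pi^*$ is optimal, then for almost every $(x,w)$, either $\pi^*(x,w)\in\{z_l,z_u\}$ or $\Lambda(x,w,\pi^*(x,w))=0$.
\item If also Assumption \ref{as:positive} holds and $g$ is concave in $z$, there is an almost surely unique optimal rule. It offers $z_l$ if $\Lambda(x,w,\cdot)$ is everywhere negative, $z_u$ if it is everywhere positive, and its unique zero otherwise.
\end{enumerate}
\end{proposition}

The original proof of part (ii) uses a derivative of the MTE and a second derivative of $g$. Neither needs to exist here.

\section{Welfare Properties of Subsidy Rules}\label{sec:welfare}

We now adopt the conventions of \citet[Section 4]{chen2022}. Costs are omitted, and
\[
\mathcal{Z}=\Supp(Z),\qquad K=\Supp(g(W,Z)).
\]
The quantities $\Scon$, $\Sdir$, $\Ssub$, and $\Sfb$ are the suprema of $S$ over constant policies, direct policies, subsidy rules, and infeasible policies.

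For a subsidy rule $\pi$ and a cutoff $p\in[0,1]$, let
\[
M(\pi,p)=\big\{U\in K,\ D^\pi\ne\one\{U\le p\}\big\}
\]
be the event that the two disagree on a counted individual. Call $p$ \emph{reachable} if $\inf_\pi\Prob(M(\pi,p))=0$, and \emph{exactly reachable} if $\Prob(M(\pi,p))=0$ for some $\pi$. These notions do not involve outcomes. They depend only on $g$ and the law of $(W,Z)$, which we call the \emph{design}.

\subsection{Subsidies versus mandates}

\begin{proposition}[Comparison with Direct Policies]\label{prop:mandate}
Let Assumptions \ref{as:indep}--\ref{as:unif} hold.
\begin{enumerate}[label=(\roman*)]
\item $\Sdir=\Scon$.
\item If $0$ and $1$ are reachable, then $\Ssub\ge\Sdir$.
\item Suppose that $0$ and $1$ are exactly reachable. If $\Ssub$ is attained by an almost surely unique rule $\pi^*$, and $g(W,\pi^*(W))$ is interior to $K$ with positive probability, then $\Ssub>\Sdir$.
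\end{enumerate}
\end{proposition}

Reaching $0$ and $1$ does not require take-up rates of zero and one, since only types in $K$ are counted. If $\mathcal{Z}=[z_l,z_u]$ and $g$ increases in $z$, the reachability conditions in (ii) and (iii) coincide, because the constant rules $z_l$ and $z_u$ attain the two infima.

\subsection{Subsidies and first-best welfare}

Let $u^*=\sup\{u:\MTE(u)>0\}$, with $\sup\emptyset=0$.

\begin{proposition}[First Best under Positive Selection]\label{prop:first}
Let Assumptions \ref{as:indep}--\ref{as:positive} hold. If $u^*$ is reachable, then $\Ssub=\Sfb=v([0,u^*])$.
\end{proposition}

The proof uses only that the MTE is nonnegative below $u^*$ and nonpositive above it. Monotonicity can therefore be relaxed to single crossing.

\subsection{The role of reachability}

\begin{proposition}[Sufficient Conditions for Reachability]\label{prop:reach}
Let Assumptions \ref{as:indep} and \ref{as:unif} hold.
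\begin{enumerate}[label=(\roman*)]
\item If $g$ does not depend on $w$, every cutoff is reachable. If in addition $g(\mathcal{Z})$ is closed, every cutoff is exactly reachable.
\item If, for almost every $w$, the map $g(w,\cdot)$ is continuous and the closure of $g(w,\mathcal{Z})$ contains $K$, every cutoff is reachable.
\end{enumerate}
\end{proposition}

\begin{corollary}[The Comparison within Cells]\label{cor:cells}
Let Assumptions \ref{as:indep}--\ref{as:unif} hold. Suppose that $W$ is absent, or condition on $W=w$ and take $K=\Supp(g(W,Z)\mid W=w)$. Then \eqref{eq:main} holds, in the latter case for almost every $w$. The strictness criterion of Proposition~\ref{prop:mandate}(iii) applies whenever $g(w,\mathcal{Z})$ is closed.
\end{corollary}

\citet[Section 3.1]{chen2022} assume that $g(w,\mathcal{Z})$ is closed, so the corollary adds no hypothesis to theirs. When different values of $W$ are pooled, however, \eqref{eq:main} can fail.

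\begin{example}[A Mandate Can Beat Every Subsidy Rule]\label{ex:counter}
Let $W$, $Z$, and $U$ be independent and uniform on $[0,1]$. Let $g(w,z)=(1+w+z)/4$, $Y_0=0$, and $Y_1=4-2U$. This is an instance of Example 4 of \citet{chen2022}, and it satisfies their Assumptions 1--7.\footnote{The rule $1-3w/5$ reported in that example is the optimum under the cost $C^\pi$ of Section~\ref{sec:optimal}. The welfare comparison omits costs.} Here $K=[1/4,3/4]$ and the MTE is positive, so the best policy in each class treats as many types as it can. Thus
\[
\Sdir=\Sfb=\int_{1/4}^{3/4}(4-2u)\,du=\frac32,\qquad
\Ssub=\int_0^1\!\int_{1/4}^{(2+w)/4}(4-2u)\,du\,dw=\frac76.
\]
\end{example}

The original argument selects a rule that treats all of $K$ at every $w$. Figure~\ref{fig:gap} shows why no such rule exists in the example.

\begin{figure}[!htbp]
\centering
\begin{tikzpicture}[x=7cm,y=5.5cm]
\fill[blue!20] (0,0.25)--(1,0.25)--(1,0.75)--(0,0.5)--cycle;
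\fill[red!30] (0,0.5)--(1,0.75)--(0,0.75)--cycle;
\draw[->] (0,0)--(1.08,0) node[right] {$w$};
\draw[->] (0,0)--(0,0.88) node[above] {$u$};
\draw[dashed] (0,0.25)--(1,0.25);
\draw[dashed] (0,0.75)--(1,0.75);
\draw[thick] (0,0.5)--(1,0.75) node[right] {$g(w,1)$};
\node[left] at (0,0.25) {$1/4$};
\node[left] at (0,0.5) {$1/2$};
\node[left] at (0,0.75) {$3/4$};
\node[below] at (0,0) {$0$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{An Unreachable Cutoff}\label{fig:gap}
\caption*{\footnotesize Individuals between the dashed lines are counted in Example~\ref{ex:counter}. The largest subsidy treats the blue region. A mandate also treats the red region, which is worth $1/3$.}
\end{figure}

Every unreachable cutoff produces a failure of this kind.

\begin{proposition}[Necessity of Reachability]\label{prop:necessary}
Fix a design.
\begin{enumerate}[label=(\roman*)]
\item $\Ssub\ge\Sdir$ for all outcomes satisfying Assumptions \ref{as:indep}--\ref{as:unif} if and only if $0$ and $1$ are reachable.
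\item $\Ssub=\Sfb$ for all outcomes satisfying Assumptions \ref{as:indep}--\ref{as:positive} if and only if every cutoff is reachable.
\end{enumerate}
\end{proposition}

Finally, the word ``exactly'' cannot be dropped from Proposition~\ref{prop:mandate}(iii).

\begin{example}[A Tie with a Mandate]
Let $W$ be absent, let $Z$ be standard normal, and let $g$ be its distribution function. Then $K=[0,1]$ and every cutoff is reachable, but $g(\mathcal{Z})=(0,1)$. With $Y_0=0$ and $Y_1=(U-\frac12)(3U-\frac52)$,
\[
v([0,p])=\tfrac14-(1-p)\big(p-\tfrac12\big)^2.
\]
The unique optimal subsidy is $z=0$, and $g(0)=\frac12$ is interior to $K$. Nevertheless, $\Ssub=\Sdir=\frac14$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Mandates, subsidies, and infeasible policies are lotteries over sets of types, and ranking those sets ranks the policies. This gives a short proof of the welfare comparison of \citet{chen2022} and determines its scope. The subsidy must be able to move take-up across the whole population being counted. Variation from a non-manipulable instrument helps to identify the MTE, but it can also add individuals whom no subsidy would move.

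\appendix
\numberwithin{equation}{section}

\section{Proofs of the Results in the Main Text}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:lottery}]
The vectors $(W,Z)$ and $(Y_0,Y_1,U)$ are independent, and $|Y^\delta|\le|Y_0|+|Y_1|$. By Fubini's theorem, we may integrate first over $(Y_0,Y_1,U)$ with $(w,z)$ fixed. That integral is $v(A_\delta(w,z))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
Apply Lemma~\ref{lem:lottery} and \eqref{eq:density} with $K=[0,1]$, and average over $X$. For the cost, $U$ is uniform given $(X,W)$, so $\E[D^\pi\mid X,W]=g(X,W,\pi(X,W))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:optimal}]
Suppress $(x,w)$. By Proposition~\ref{prop:formula}, the objective is $\E[Y_0]+\E[s(\pi)]$, where
\[
s(z)=\int_0^{g(z)}\MTE(u)\,du-z\,g(z),\qquad s'=\big(\MTE(g)-z\big)g_z-g.
\]

(i) For each rational $z\in\mathcal{Z}$ we have $s(\pi^*)\ge s(z)$ almost surely. Otherwise, switching to $z$ where the inequality fails would improve on $\pi^*$. By continuity, $\pi^*$ almost surely maximizes $s$. At an interior maximizer, $s'=0$ and $g>0$. Hence $g_z\ne0$ and $\Lambda=s'/g_z=0$.

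(ii) Since $g$ is concave, differentiable, and strictly increasing, $g_z$ is continuous, weakly decreasing, and positive on $[z_l,z_u)$. Each of $\MTE(g)$, $-z$, and $-g/g_z$ therefore decreases in $z$, the second strictly. So $\Lambda$ is a strictly decreasing continuous map into $[-\infty,\infty)$, and $s'$ has its sign. The stated subsidy is thus the unique maximizer of $s$. It is measurable in $(x,w)$ because it exceeds a given $z\in[z_l,z_u)$ exactly when $\Lambda(x,w,z)>0$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:mandate} and \ref{prop:first}]
\emph{Mandates.} By Lemma~\ref{lem:lottery}, the welfare of a direct policy is an average of $v(\emptyset)$ and $v([0,1])$, the welfares of the two constant policies. As $\Prob(U=0)=0$,
\[
\Sdir=\Scon=\max_{p\in\{0,1\}}v([0,p]).
\]

\emph{Subsidies.} The rule $\pi$ and the cutoff $p$ give the same counted outcome outside $M(\pi,p)$. Hence $|S(\pi)-v([0,p])|\le\E\big[|Y_1-Y_0|\,\one_{M(\pi,p)}\big]$, which by integrability tends to zero with $\Prob(M(\pi,p))$. Therefore
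\[
\Ssub\ge v([0,p])\quad\text{for every reachable }p.
\]
Taking $p=0$ and $p=1$ gives $\Ssub\ge\Sdir$.

\emph{First best.} Under Assumption~\ref{as:positive}, the MTE is positive below $u^*$ and nonpositive above it, so $[0,u^*]$ maximizes $v$ by \eqref{eq:density}. Lemma~\ref{lem:lottery} and the last display give
\[
\Sfb\le v([0,u^*])\le\Ssub\le\Sfb.
\]

\emph{Strictness.} Suppose that $\Ssub=\Sdir$ under the hypotheses of Proposition~\ref{prop:mandate}(iii). A rule that exactly reaches the better cutoff $p\in\{0,1\}$ is then optimal, so $\Prob(M(\pi^*,p))=0$ by uniqueness. But whenever $g(w,\pi^*(w))$ is interior to $K$, the set $K$ has positive length on both sides of it, and $\pi^*$ treats only one side. Hence $\Prob(M(\pi^*,p))>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reach}]
Given $p$, let $q$ be a nearest point of the compact set $K$. No point of $K$ lies strictly between $p$ and $q$, so
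\[
\Prob(M(\pi,p))=\Prob(M(\pi,q))\le\E\,\big|g(W,\pi(W))-q\big|.
\]
In case (i), $q\in\Supp(g(Z))$ and $\Prob(Z\in\mathcal{Z})=1$, so $q$ lies in the closure of $g(\mathcal{Z})$. A constant subsidy makes the bound arbitrarily small, and zero if $g(\mathcal{Z})$ is closed. In case (ii), fix $\varepsilon>0$ and a dense sequence $(z_k)$ in $\mathcal{Z}$. Let $\pi(w)$ be the first $z_k$ with $|g(w,z_k)-q|<\varepsilon$, or $z_1$ on the null set where there is none. The bound is then at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cells}]
For almost every $w$, conditioning on $W=w$ preserves the law of $(Y_0,Y_1,U)$, its independence from $Z$, and the fact that $Z\in\mathcal{Z}$ almost surely. The conditional model has no $W$. Apply Proposition~\ref{prop:reach}(i), whose proof uses only these facts, and then Propositions \ref{prop:mandate} and \ref{prop:first}.
\end{proof}

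\begin{proof}[Proof of Proposition \ref{prop:necessary}]
Sufficiency follows from Propositions \ref{prop:mandate} and \ref{prop:first}. Conversely, suppose that $\eta=\inf_\pi\Prob(M(\pi,p))>0$. Take $Y_0=0$ and $Y_1=p-U$, which satisfy Assumptions \ref{as:indep}--\ref{as:positive}. Since $\Prob(|p-U|<\eta/4)\le\eta/2$, every subsidy rule has
\[
v([0,p])-S(\pi)=\E\big[|p-U|\,\one_{M(\pi,p)}\big]\ge\frac{\eta}{4}\cdot\frac{\eta}{2}.
\]
Thus $\Ssub<v([0,p])\le\Sfb$. If $p\in\{0,1\}$, then also $\Ssub<v([0,p])\le\Sdir$.
\end{proof}

\end{document}
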